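# Greedy Group Covers Through Shallow Trees: Exponent 1/4 for Groups With Few Atoms and 7/22 in General

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the best approximation of a signal whose support has at most $K$ elements and is a union of sets from a collection of $M$ overlapping groups. We show that every group structure can be replaced, in polynomial time, by a tree of constant depth that inflates the size of each union of groups by a factor $\tilde O(M^{7/22})$. The factor drops to $O(M^{1/4+\varepsilon})$ if each group is cut by the others into at most $M^{\delta(\varepsilon)}$ pieces, or atoms. No tree of polynomial size achieves an exponent below $1/4$, even for groups of two variables. A greedy algorithm on the tree captures any fixed fraction, less than one, of the optimal weight while exceeding the sparsity budget by the order of these factors. The same holds for every monotone submodular objective. In particular, the $\tilde O(M^{1/3})$ approximation of Red-Blue Set Cover improves to $\tilde O(M^{7/22})$, and to $\tilde O(M^{1/4+\varepsilon})$ for sets with few red elements. The latter exponent is optimal under the hypergraph Dense-versus-Random conjecture.**

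## I. Introduction

Many signal models prescribe groups of coefficients that enter the support together [1], [2]. Projection onto such a model is tractable when the overlaps are tree-like [2], [3]. When the groups are uneven and overlap heavily, the natural budget is the number of variables they cover.

Satpathi, Baldassarre and Cevher [4] formulated the resulting $K$-sparse group-cover problem and observed that it contains tree sparsity. They solved it for acyclic structures. They also proposed to select groups greedily by the ratio of marginal weight to marginal size, and left the guarantee of this rule open. Behind their work lies the question of how well a greedy method can handle arbitrary overlaps.

For general structures, the known guarantees enlarge the budget by a power of the number $M$ of groups. Iyer and Bilmes [5] obtain the factor $\tilde O(\sqrt M)$ for any monotone submodular objective and cost. Coverage objectives, such as that of [4], have been studied under the name Red-Blue Set Cover. For that problem, the factor $\tilde O(\sqrt M)$ [6], [7] was lowered to $\tilde O(M^{1/3})$ by Chlamtáč, Makarychev and Vakilian [8]. Their result includes partial covering and is, to our knowledge, the best available. They also prove a conditional lower bound of $M^{1/4-\varepsilon}$.

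The exponent $1/4$ is known to be attainable when the objective just counts the selected groups. This is the Minimum $k$-Union problem, treated by Chlamtáč, Dinitz and Makarychev [9] with the log-density method of [10]. There, any family of many groups with a small union makes progress. Under a coverage objective such a family may be worthless, because its members may all cover the same valuable variables. The log-density method has likewise not reached its predicted threshold on worst-case Label Cover [11].

In this paper, we reverse the inclusion noted in [4]: every group-cover problem is a tree approximation problem, up to a factor in the budget. The tree does not depend on the signal, the objective or $K$. When each group has few atoms, we determine the best exponent of this factor to be $1/4$. For arbitrary groups we obtain $7/22<1/3$. The ratio rule, applied recursively to branches of the tree, then gives polynomial-time algorithms with the same exponents for every monotone submodular objective. These guarantees are bicriteria, and the polynomials have large degree. For arbitrary groups, the best exponent remains undetermined between $1/4$ and $7/22$.

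Several ingredients are borrowed. Guessing a variable and growing neighborhoods are the basic moves of [9], [10]. Buying the variables of high degree and then guessing a variable is the strategy of [8]. The recursive greedy algorithm is that of [12], [13], and the way we order constants resembles the strong regularity lemma [14]. The main new ingredient is in Section IV: two potentials depending on an exponent $\alpha$, which we stabilize along a nested sequence of subproblems while $\alpha$ moves from $1/3$ to $1$.

## II. Foundations

### A. Notation and basics

A group structure $\mathfrak G$ is a collection of $M$ nonempty subsets of $[N]=\{1,\dots,N\}$, possibly with repetitions, whose union is $[N]$. For $\mathcal S\subseteq\mathfrak G$, let $\mathcal N(\mathcal S)$ be the union of its groups.

An *atom* is a maximal set of variables that belong to exactly the same groups. Let $B$ be the largest number of atoms in a group. Thus $B$ is at most the largest group size, but it can be far smaller.

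For $\mathcal H\subseteq\mathfrak G$ and a variable or atom $v$, the degree $d_{\mathcal H}(v)$ is the number of groups of $\mathcal H$ that contain $v$. The symbols $\tilde O$, $\lesssim$ and $\gtrsim$ hide constants and fixed powers of $\ln(MN)$.

### B. The K-sparse group-cover problem

Let $g$ be a normalized monotone submodular function on subsets of $\mathfrak G$, given by a value oracle. Write $g(\mathcal S'|\mathcal S)=g(\mathcal S\cup\mathcal S')-g(\mathcal S)$. We consider

$$\mathrm{OPT}=\max\{g(\mathcal S):|\mathcal N(\mathcal S)|\le K\}.\tag{1}$$

The problem of [4] is the case $g(\mathcal S)=\sum_{i\in\mathcal N(\mathcal S)}w_i$, with weights such as $w_i=|x_i|^p$ for a signal $\mathbf x$.

The ratio rule on single groups needs a budget factor linear in $M$, even when $B=2$. Take $m$ groups, each made of a common core of $m$ weightless variables and one private variable of weight 1. Add $m$ disjoint groups of size $m$ and weight 1. For $K=2m$ we have $\mathrm{OPT}\ge m$. With budget $\rho K$, for an integer $\rho\le m/2$, the rule picks only disjoint groups and collects weight $2\rho$. A better algorithm must sometimes pay for a shared set before it sees any gain.

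### C. Hierarchies and main results

A *hierarchy* for $\mathfrak G$ is a rooted tree in which each node $a$ carries a set $X_a\subseteq[N]$, and the root carries $\emptyset$. A node *covers* a group if that group lies in the union of the sets on the path from the root to the node. For a set $\mathcal A$ of nodes, $\mathrm{cov}(\mathcal A)$ denotes the groups covered by at least one of them.

The *cost* of a rooted connected subtree $\mathcal A$ is $\sum_{a\in\mathcal A}|X_a|$. It is at least $|\mathcal N(\mathrm{cov}(\mathcal A))|$. The hierarchy has *distortion* at most $\rho$ if every $\mathcal S\subseteq\mathfrak G$ is covered by a rooted connected subtree of cost at most $\rho|\mathcal N(\mathcal S)|$.

**Theorem 1.** *For every $0<\varepsilon<1$ there is $\delta=\Theta(\varepsilon^4)$ such that every group structure with $B\le M^\delta$ has a hierarchy of depth $O(1/\varepsilon)$ and distortion $O_\varepsilon(M^{1/4+\varepsilon})$. It can be computed in time $(MN)^{O_\varepsilon(1)}$.*

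**Theorem 2.** *Every group structure has a hierarchy of depth 4 and distortion $\tilde O(M^{7/22})$. It can be computed in polynomial time.*

**Theorem 3.** *Given a hierarchy of constant depth $L$, a bound $\rho$ on its distortion, and $0<\gamma\le1/2$, a greedy algorithm finds $\mathcal S$ with*

$$g(\mathcal S)\ge(1-\gamma)\,\mathrm{OPT},\qquad|\mathcal N(\mathcal S)|=O_L\big(\rho\ln(1/\gamma)\big)\,K.$$

*Its running time is polynomial in $M$, $N$, $\rho$, $\ln(1/\gamma)$ and the size of the hierarchy.*

**Theorem 4.** *Fix $C\ge1$, and let $\mathfrak G$ consist of all pairs of $N=n^2$ variables, so that $B=2$. Every hierarchy with at most $M^C$ nodes, of any depth, has distortion $\Omega_C(M^{1/4}/\ln M)$.*

In Red-Blue Set Cover, we are given $M$ sets of red and blue elements. We must cover all $b$ blue elements, or a prescribed number of them, while covering as few red elements as possible.

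**Corollary 5.** *Red-Blue Set Cover and its partial version have polynomial-time approximations of ratio $\tilde O(M^{7/22})\ln(2b)$. If each set has at most $M^{\delta(\varepsilon)}$ red elements, the ratio is $O_\varepsilon(M^{1/4+\varepsilon}\ln(2b))$.*

*Proof.* Let the groups be the red parts of the sets, and let $g$ count the covered blue elements. A set with no red element is given one common dummy red element; this changes a positive optimum by at most a factor 2, and a zero optimum is easy to detect. Apply Theorem 3 with $\gamma=1/(2b)$ for every $K$. Since $g$ is integral, the output has value at least $\mathrm{OPT}$. ∎

### D. Hard families

Both constructions start from a polynomial-size collection $\mathfrak X$ of subsets of $[N]$, called *containers*, with $\emptyset\in\mathfrak X$. The hierarchy $\mathcal T(\mathfrak X,L)$ has one node for each sequence of at most $L$ containers, and this node carries the last container of the sequence. Below each sequence of length $L$, with union $F$, there is a leaf carrying $G\setminus F$ for each group $G$. The depth is $L+1$.

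For $\mathcal Q\subseteq\mathfrak G$ and a set $F$ of variables already paid for, define

$$\mathrm{cost}_0(\mathcal Q|F)=\sum_{G\in\mathcal Q}|G\setminus F|,\qquad
\mathrm{cost}_j(\mathcal Q|F)=\min\sum_i\Big(|X_i|+\mathrm{cost}_{j-1}(\mathcal Q_i|F\cup X_i)\Big).$$

The minimum is over partitions of $\mathcal Q$ into parts $\mathcal Q_i$ and over containers $X_i$. These costs are subadditive over disjoint unions and nonincreasing in $j$. The family $\mathcal Q$ is covered in $\mathcal T(\mathfrak X,L)$ at cost at most $\mathrm{cost}_L(\mathcal Q|\emptyset)$.

Fix $\rho\ge1$ and a nonempty family $\mathcal P\subseteq\mathfrak G$. We measure sets of variables in units of $\rho$ times the average cost per group of $\mathcal P$:

$$k=|\mathcal P|,\qquad c=\rho|\mathcal N(\mathcal P)|/k,\qquad\|X\|=|X|/c,\qquad V=\|\mathcal N(\mathcal P)\|=k/\rho.$$

A nonempty $\mathcal Q\subseteq\mathcal P$ is *$(j,F)$-hard* if

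$$\mathrm{cost}_j(\mathcal Q'|F)>(2j+1)\,c\,|\mathcal Q'|\qquad\text{for every nonempty }\mathcal Q'\subseteq\mathcal Q.$$

Nonempty subfamilies of a hard family are hard. Every group $G$ in a hard family has $\|G\setminus F\|>1$.

**Lemma 6.** *If no $\mathcal P$ is $(L,\emptyset)$-hard, each with its own unit $c$, then $\mathcal T(\mathfrak X,L)$ has distortion at most $(2L+1)\rho(1+\ln M)$.*

*Proof.* To cover $\mathcal S$, let $\mathcal P$ be its part that is not yet covered. Some nonempty $\mathcal Q\subseteq\mathcal P$ can be covered at cost at most $(2L+1)\rho|\mathcal N(\mathcal S)|\cdot|\mathcal Q|/|\mathcal P|$. Remove it and repeat. The ratios $|\mathcal Q|/|\mathcal P|$ sum to at most $1+\ln M$. ∎

**Lemma 7** (Buying a container). *Let $\mathcal Q$ be $(j,F)$-hard with $j\ge1$, and let $X$ be a container with $\|X\|\le|\mathcal Q|$. Then $\mathcal Q$ has a $(j-1,F\cup X)$-hard subfamily of size at least $|\mathcal Q|/2$.*

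*Proof.* Take an inclusion-maximal $\mathcal E\subseteq\mathcal Q$, possibly empty, with $\mathrm{cost}_{j-1}(\mathcal E|F\cup X)\le(2j-1)c|\mathcal E|$. If $|\mathcal E|\ge|\mathcal Q|/2$, then $|X|\le2c|\mathcal E|$. This gives $\mathrm{cost}_j(\mathcal E|F)\le(2j+1)c|\mathcal E|$, contrary to hardness. Hence $\mathcal Q\setminus\mathcal E$ contains at least half of $\mathcal Q$. It is $(j-1,F\cup X)$-hard by maximality and subadditivity. ∎

It remains to choose the containers so that a hard $\mathcal P$ exists only when $\rho$ is small. The family $\mathcal P$ appears only in the analysis.

## III. The greedy algorithm

We prove Theorem 3. The procedure $\mathrm{Grow}(a,b,\mathcal S)$ receives a node $a$, an integer budget $b\ge0$ and the groups $\mathcal S$ already selected. It starts from $\mathcal A=\{a\}$ and repeats two steps.

1. For every child $a'$ of $a$ and every integer $b'\ge0$ with $|X_{a'}|+b'\le b$, compute the candidate $\mathcal A'=\mathrm{Grow}(a',b',\mathcal S\cup\mathrm{cov}(\mathcal A))$. Its *price* is $|X_{a'}|+b'$, and its *gain* is $g(\mathrm{cov}(\mathcal A')\,|\,\mathcal S\cup\mathrm{cov}(\mathcal A))$.
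2. Among the candidates of positive gain, add to $\mathcal A$ one with the largest ratio of gain to price. A zero price counts as an infinite ratio.

The procedure returns $\mathcal A$ when no gain is positive, or when the prices paid sum to more than $b$.

Let $Y$ be the largest value of $g(\mathrm{cov}(\mathcal A^*)|\mathcal S)$ over connected subtrees $\mathcal A^*$ rooted at $a$ that cost at most $b$, not counting $X_a$. We claim that if $a$ has height at most $j$, then the output costs at most $2^jb$, not counting $X_a$, and gains at least $2^{-j}Y$.

This is clear for a leaf. Otherwise, the prices paid sum to at most $2b$. By induction each candidate costs at most $2^{j-1}$ times its price, which proves the cost bound.

For the gain, let $r=Y-g(\mathrm{cov}(\mathcal A)|\mathcal S)$ be the current deficit. The branches of an optimal $\mathcal A^*$ have total cost at most $b$, and by submodularity their gains sum to at least $r$. By induction, the corresponding candidates have gains summing to at least $2^{1-j}r$. So if no gain is positive, then $r\le0$. This is the only way to stop when $b=0$.

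If $b>0$, a step of price $\pi$ gains at least $2^{1-j}r\pi/b$. Once the prices sum to more than $b$, we therefore have $r\le Y\exp(-2^{1-j})\le(1-2^{-j})Y$. The claim follows.

Now call Grow at the root $\lceil2^L\ln(1/\gamma)\rceil$ times with $b=\lfloor\rho K\rfloor$, accumulating the covered groups. An optimal solution of (1) is covered by a subtree of cost at most $b$. Each call thus removes a fraction $2^{-L}$ of the gap to $\mathrm{OPT}$, at cost at most $2^L\rho K$.

Every iteration of Grow covers a new group, so a call has at most $M$ iterations. Since $L$ is constant and we may assume $K\le N$, the running time is polynomial. ∎

## IV. Groups with few atoms

We prove Theorem 1. Set

$$n=\lceil8/\varepsilon\rceil,\qquad\xi=1/n^2,\qquad\eta=\xi^2/4,$$

and take $\delta=\eta$, so that $B\le M^\eta$. In this section, $\log$ has base $M$ and $v$ denotes an atom. We may assume that $4(2+\log_2M)\le M^\eta$, since for bounded $M$ the leaves alone give bounded distortion.

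### A. Lists and containers

For $\mathcal H,\mathcal H'\subseteq\mathfrak G$ and an integer $0\le j\le\lceil\log_2M\rceil$, define

$$\mathcal H_j[\mathcal H']=\{G\in\mathcal H:\ G\text{ contains an atom }v\text{ with }d_{\mathcal H}(v)\le2^jd_{\mathcal H'}(v)\}.$$

Summing $d_{\mathcal H}(v)$ over these atoms gives

$$|\mathcal H_j[\mathcal H']|\le2^jB|\mathcal H'|.\tag{2}$$

The *lists of rank 0* are $\mathfrak G$ and its one-element subfamilies. The *lists of rank $r+1$* are those of rank $r$, together with all $\mathcal H_j[\mathcal H']$ for $\mathcal H,\mathcal H'$ of rank $r$. For constant $r$ there are polynomially many lists.

Define integers $R_n=0$ and $R_{i-1}=6(R_i+2/\eta)/\eta$ for $i=n,\dots,0$. For each list $\mathcal H$ of rank $R_{-1}+\dots+R_{n-1}$ and each $\tau>0$, the union of the atoms with $d_{\mathcal H}(v)\ge\tau|v|$ is a container. Each list contributes at most $N+1$ containers. We take $L=n+2$.

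In particular, for any nonempty $\mathcal Q\subseteq\mathcal H$ there is a container

$$X(\mathcal Q,\mathcal H)=\bigcup\Big\{v:\ \frac{d_{\mathcal H}(v)}{\|v\|}\ge\frac{B|\mathcal H|}{|\mathcal Q|}\Big\}.\tag{3}$$

It satisfies $\|X(\mathcal Q,\mathcal H)\|\le|\mathcal Q|$, because $\sum_vd_{\mathcal H}(v)\le B|\mathcal H|$. So Lemma 7 allows us to buy it.

### B. Two potentials

Suppose that $\mathcal P$ is $(L,\emptyset)$-hard. We first buy $X(\mathcal P,\mathfrak G)$. From now on, $F$ is always a union of containers that includes this one.

A *state* is a pair $(\mathcal Q,\mathcal H)$ in which $\mathcal H$ is a list and $\mathcal Q\subseteq\mathcal H$ is hard for the current $F$. A *substate* is a state obtained by shrinking both components, not necessarily strictly. For $\alpha\in[1/3,1]$ put

$$Z_\alpha=\sum_{v\subseteq\mathcal N(\mathcal Q)\setminus F}\|v\|\Big(\frac{d_{\mathcal H}(v)}{\|v\|}\Big)^{\alpha},\qquad
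u_\alpha=\log\frac{|\mathcal Q|}{Z_\alpha},\qquad
\psi_\alpha=\log\frac{|\mathcal Q|}{|\mathcal H|^\alpha}.$$

Informally, $u_\alpha$ is large when the groups of $\mathcal Q$ share their atoms much more than their degrees in $\mathcal H$ would suggest. The potential $\psi_\alpha$ is large when $\mathcal Q$ is a big family inside a short list.

Clearly $|\psi_\alpha|\le1$. The first purchase gives

$$Z_\alpha\le V(BM/k)^\alpha\le BM.\tag{4}$$

A hard group contains an atom outside $F$ with $\|v\|>1/B$, so $Z_\alpha\ge1/B$. Hence $|u_\alpha|\le2$. Moreover, $Z_1$ is at least the number of incidences between $\mathcal Q$ and atoms outside $F$. Therefore

$$u_1\le0\quad\text{for every state.}\tag{5}$$

Fix $\alpha$ and $F$, and drop the subscript $\alpha$. For a set $\mathcal Y$ of atoms in $\mathcal N(\mathcal Q)\setminus F$, let $Z(\mathcal Y)$ be their contribution to $Z$. Call the state *spread* if, for every such $\mathcal Y$, at least $|\mathcal Q|Z(\mathcal Y)/(2Z)$ groups of $\mathcal Q$ contain an atom of $\mathcal Y$.

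**Lemma 8** (One step). *Let $(\mathcal Q,\mathcal H)$ be spread, and let $(\mathcal Q',\mathcal H')$ be a substate. Then $(\mathcal Q,\mathcal H)$ has a substate $(\mathcal Q'',\mathcal H'')$, with $\mathcal H''=\mathcal H_j[\mathcal H']$ for some $j$, such that*

$$\psi''\ge\psi'+u-u'-2\eta.$$

*Here primes indicate the state in which a quantity is evaluated.*

*Proof.* Partition the atoms of $\mathcal N(\mathcal Q')\setminus F$ into classes according to the integer $j\ge0$ with

$$2^{j-1}<d_{\mathcal H}(v)/d_{\mathcal H'}(v)\le2^j.$$

Some class $\mathcal Y$ has $Z'(\mathcal Y)\ge Z'/(2+\log_2M)$. For this class, $Z(\mathcal Y)\ge2^{(j-1)\alpha}Z'(\mathcal Y)$.

Let $\mathcal Q''$ consist of the groups of $\mathcal Q$ that contain an atom of $\mathcal Y$. Then $\mathcal Q''\subseteq\mathcal H_j[\mathcal H']$. Spreadness and (2) give

$$\frac{|\mathcal Q''|}{|\mathcal H''|^\alpha}\ge\frac{|\mathcal Q|}{Z}\cdot\frac{Z'}{|\mathcal H'|^\alpha}\cdot\frac1{4B(2+\log_2M)}.$$

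Take logarithms, noting that $\log(Z'/|\mathcal H'|^\alpha)=\psi'-u'$. ∎

Thus a substate with a smaller value of $u$ can be turned into one with a larger value of $\psi$. This lets us make $\psi$ nearly maximal at almost no loss in $u$.

**Lemma 9** (Stabilization). *Let $(\mathcal Q,\mathcal H)$ be a state with $\mathcal H$ of rank $r$, and let $R\ge0$ be an integer. There are a substate $(\mathcal Q^*,\mathcal H^*)$ and an integer $r^*$ with $r\le r^*\le r+6(R+2/\eta)/\eta$ such that $\mathcal H^*$ has rank $r^*$ and:*

1. *$u^*\ge u-2\xi$;*
2. *every substate $(\mathcal Q',\mathcal H')$ of $(\mathcal Q^*,\mathcal H^*)$ with $\mathcal H'$ of rank $r^*+R$ satisfies $\psi'\le\psi^*+\xi$.*

*Proof.* Put $\kappa=\eta/(R+2/\eta)$. Choose the substate and $r^*\ge r$, with $\mathcal H^*$ of rank $r^*$, to maximize

$$u^*+\xi\psi^*-\kappa r^*.$$

Comparison with the original state gives $u^*\ge u-2\xi$ and $\kappa(r^*-r)\le4+2\xi\le6$. This proves the first assertion and the bound on $r^*$.

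The chosen state is spread. Otherwise there is a set $\mathcal Y$ of atoms that meets a fraction $f$ of $\mathcal Q^*$ and has $Z^*(\mathcal Y)>2fZ^*$. Then $f<1/2$. Deleting the groups that meet $\mathcal Y$ multiplies $|\mathcal Q^*|$ by $1-f$, and multiplies $Z^*$ by less than $1-2f\le(1-f)^2$. This increases $|\mathcal Q^*|^{1+\xi}/Z^*$, contrary to maximality.

Maximality also shows that every substate of $(\mathcal Q^*,\mathcal H^*)$ whose list has rank $r^*+R+2/\eta$ satisfies

$$u^*-u'\ge\xi(\psi'-\psi^*)-\eta.$$

Suppose the second assertion fails for some substate. Apply Lemma 8 to it, inside $(\mathcal Q^*,\mathcal H^*)$. The rank increases by one, and $\psi'$ increases by at least $\xi^2-3\eta=\eta$. The new substate again has $\psi'>\psi^*+\xi$, so the step can be repeated $2/\eta$ times. We end with $\psi'>\psi^*+2\ge1$, which is impossible. ∎

### C. Sweeping the exponent

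Let $\Delta=2/(3n)$ and $\alpha_i=1/3+i\Delta$ for $0\le i\le n$. Start from the state with list $\mathfrak G$ and at least $k/2$ hard groups that remains after the first purchase. For $i=0,\dots,n$ do the following.

1. Apply Lemma 9 with $\alpha=\alpha_i$ and $R=R_i$. Call the result $(\mathcal Q_i,\mathcal H_i)$.
2. Buy $X(\mathcal Q_i,\mathcal H_i)$, keeping at least half of $\mathcal Q_i$ and the same list. Let $U_i$ be the value of $u_{\alpha_i}$ after this purchase.

There are $n+2=L$ purchases in all. Stage $i$ increases the rank by at most $R_{i-1}$, so every container we need belongs to $\mathfrak X$. Put

$$p_i=\log|\mathcal Q_i|,\qquad h_i=\log|\mathcal H_i|,\qquad\mu_i=h_i-p_i\in[0,1].$$

We record four relations.

A purchase does not increase $Z_\alpha$, so it lowers $u_\alpha$ by at most $\log2\le\eta$. By (4) and Lemma 9,

$$U_0\ge\log\rho-\tfrac13(1-\log k)-3\xi.\tag{9a}$$

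By (3), after purchase $i$ every atom outside $F$ has $d_{\mathcal H_i}(v)/\|v\|<BM^{\mu_i}$. For $i=0$ this gives $Z_{1/3}\le V(BM^{\mu_0})^{1/3}$, that is,

$$U_0\ge p_0-\log V-\tfrac13\mu_0-2\eta.\tag{9b}$$

The same bound shows that passing from $\alpha_i$ to $\alpha_{i+1}$ lowers $u$ by at most $\Delta(\mu_i+\eta)$. Together with Lemma 9 and (5), this yields

$$U_{i+1}\ge U_i-\Delta\mu_i-3\xi\quad(i<n),\qquad U_n\le0.\tag{9c}$$

Finally, let $\mathcal Q_{n+1}=\mathcal H_{n+1}$ consist of a single group of $\mathcal Q_n$, so that $p_{n+1}=h_{n+1}=0$. Write

$$a_i=p_i-p_{i+1},\qquad b_i=h_i-h_{i+1}\ge0.$$

The pair $(\mathcal Q_{i+1},\mathcal H_{i+1})$ is a substate of $(\mathcal Q_i,\mathcal H_i)$ at stage $i$, and its rank is larger by at most $R_i$. The second assertion of Lemma 9 therefore gives

$$a_i\ge\alpha_ib_i-\xi\qquad(0\le i\le n).\tag{9d}$$

### D. Proof of Theorem 1

Since $\mu_i=\sum_{j\ge i}(b_j-a_j)$, summing (9c) gives

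$$U_0\le\Delta\sum_{i=0}^{n-1}\mu_i+3n\xi\le\sum_{j=0}^n\big(\alpha_j-\tfrac13\big)(b_j-a_j)+\Delta+3n\xi.$$

We have $p_0=\sum_ja_j$ and $h_0=\sum_jb_j$. Hence, by (9d),

$$\begin{aligned}
4p_0-h_0-12\sum_j\big(\alpha_j-\tfrac13\big)(b_j-a_j)
&=\sum_j\big(12\alpha_ja_j-(12\alpha_j-3)b_j\big)\\
&\ge3\sum_j(2\alpha_j-1)^2b_j-12(n+1)\xi\\
&\ge-12(n+1)\xi.
\end{aligned}$$

These two displays imply

$$12U_0\le4p_0-h_0+12\Delta+(48n+12)\xi.$$

Relation (9b) says that $4p_0-h_0\le3U_0+3\log V+6\eta$. Substituting the values of $\Delta$, $\xi$ and $\eta$, we obtain

$$U_0\le\tfrac13\log V+7/n.$$

Compare this with (9a), using $\log V=\log k-\log\rho$. The terms in $\log k$ cancel, leaving

$$\tfrac43\log\rho\le\tfrac13+\frac7n+\frac3{n^2},\qquad\text{and so}\qquad\log\rho<\tfrac14+\frac7n.$$

Thus no family is $(L,\emptyset)$-hard when $\rho=M^{1/4+7/n}$. By Lemma 6, the distortion is $O_\varepsilon(M^{1/4+7/n}\ln M)=O_\varepsilon(M^{1/4+\varepsilon})$. ∎

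## V. Arbitrary groups

We prove Theorem 2. The loss of a factor $B$ in (2) is no longer affordable, so we use a short fixed sequence of moves. In this section $v$ denotes a variable, and $L=3$.

### A. Lists and containers

Let $\Lambda=1+\lceil\log_2N\rceil$. To *trim* a list $\mathcal H$ from a set $F$ with parameter $\tau>0$, repeatedly add to $F$ the smallest variable $v\notin F$ with the following property. For some integer $0\le a<\Lambda$, more than $\tau2^a$ groups of $\mathcal H$ contain $v$ and have at most $2^a$ variables outside the current $F$.

For a fixed $a$, each group is counted in this way at most $2^a$ times. So at most $\Lambda|\mathcal H|/\tau$ variables are added in all. The outcome depends only on the integers $\min(M,\lfloor\tau2^a\rfloor)$, so $\tau$ has polynomially many relevant values.

Begin with the list $\mathfrak G$, and with the empty set and the singletons as containers. In one round, we form all of the following from the available lists $\mathcal H$ and containers $F,X$, for all integers $1\le s\le2MN$:

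- the containers $F\cup X$ and $\{v\notin F:d_{\mathcal H}(v)\ge s\}$;
- the container of variables added by trimming $\mathcal H$ from $F$, for every $\tau$;
- the lists $\{G\in\mathcal H:|G\setminus F|\le s\}$ and $\{G\in\mathcal H:|G\cap X|\ge s\}$.

Twenty rounds produce polynomially many objects, including all those used below. We write $\mathcal H^v$ for the groups of $\mathcal H$ that contain $v$.

**Lemma 10.** *Let $\mathcal Q\subseteq\mathcal H$ be $(j,F)$-hard, with $j\ge1$. There are $F'\supseteq F$, a number $\ell>1$, the list $\mathcal H'=\{G\in\mathcal H:\|G\setminus F'\|\le\ell\}$, and a $(j-1,F')$-hard family $\mathcal Q'\subseteq\mathcal Q\cap\mathcal H'$ such that*

$$|\mathcal Q'|\gtrsim|\mathcal Q|,\qquad\|G\setminus F'\|>\ell/2\ \ (G\in\mathcal Q'),\qquad d_{\mathcal H'}(v)\lesssim\ell\,\frac{|\mathcal H|}{|\mathcal Q|}\ \ (v\notin F').$$

*Moreover,*

$$|\mathcal Q|^2\lesssim V|\mathcal H|,\tag{10}$$

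$$|\mathcal Q|^3\lesssim V^3|\mathcal H|\qquad\text{if }j\ge2.\tag{11}$$

*Proof.* Trim with $\tau=\Lambda|\mathcal H|/(c|\mathcal Q|)$. The added container has at most $c|\mathcal Q|$ variables, so we may buy it by Lemma 7. Call the enlarged set $F'$.

Classify the remaining hard groups by the integer $a$ with $2^{a-1}<|G\setminus F'|\le2^a$. Let $\mathcal Q'$ be the largest class, and put $\ell=2^a/c$. Hardness gives $\ell>1$. The degree bound is the stopping condition of the trimming.

Since $\|\mathcal N(\mathcal Q')\|\le V$, averaging gives a variable $v\notin F'$ with $d_{\mathcal Q'}(v)\gtrsim\ell|\mathcal Q|/V$. This degree is at most $d_{\mathcal H'}(v)$, which proves (10).

If $j\ge2$, apply (10) to $(\mathcal Q')^v\subseteq(\mathcal H')^v$. We get $(\ell|\mathcal Q|/V)^2\lesssim V\ell|\mathcal H|/|\mathcal Q|$, which implies (11). ∎

### B. Proof of Theorem 2

Suppose that $\mathcal P$ is $(3,\emptyset)$-hard, and put $\Gamma=M/(\rho k)=M/(\rho^2V)$.

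*a) Regularization:* Apply Lemma 10 to $\mathcal P\subseteq\mathfrak G$. We obtain $F_0$, $\ell$, and a $(2,F_0)$-hard family $\mathcal Q_0\subseteq\mathcal H_0$. They satisfy $|\mathcal Q_0|\gtrsim k$ and

$$d_{\mathcal H_0}(v)\lesssim\rho\ell\Gamma\qquad(v\notin F_0).\tag{12}$$

For $\mathcal Q\subseteq\mathcal Q_0$, define

$$\Phi(\mathcal Q)=\frac1c\sum_{v\notin F_0}\ \sum_{i=1}^{d_{\mathcal Q}(v)}\frac1i.$$

Choose a nonempty $\mathcal Q_1\subseteq\mathcal Q_0$ that maximizes $\rho_1=|\mathcal Q_1|/\Phi(\mathcal Q_1)$. Since $\Phi(\mathcal Q_0)\lesssim V$, we have $\rho_1\gtrsim\rho$. Comparing $\mathcal Q_1$ with $\mathcal Q_1\setminus\{G\}$ shows that

$$\frac1c\sum_{v\in G\setminus F_0}\frac1{d_{\mathcal Q_1}(v)}\le\frac1{\rho_1}\qquad(G\in\mathcal Q_1).\tag{13}$$

Each such $G$ has $\|G\setminus F_0\|>\ell/2$. Hence some $v_0\notin F_0$ has $d_{\mathcal Q_1}(v_0)\ge\rho_1\ell/2$. Put

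$$\mathcal Q_2=\mathcal Q_1^{v_0},\qquad\mathcal H_2=\mathcal H_0^{v_0},\qquad q=|\mathcal Q_2|.$$

Then $q\gtrsim\rho\ell$, and $|\mathcal H_2|/q\lesssim\Gamma$ by (12).

*b) A class of variables:* Apply Lemma 10 to $\mathcal Q_2\subseteq\mathcal H_2$. We obtain $F_1$, $\ell'$, and a $(1,F_1)$-hard family $\mathcal Q_3\subseteq\mathcal H_3$.

Each $G\in\mathcal Q_3$ has $\|G\setminus F_1\|>\max(1,\ell'/2)$. By (13), the variables of $G\setminus F_1$ with $d_{\mathcal Q_1}(v)\le\rho_1/2$ have total measure at most $1/2$. The others therefore have measure more than $\ell'/4$.

Classify these other variables by their degrees in $\mathcal Q_1$ and in $\mathcal H_3$, within factors of two. We find a set $Y\subseteq\mathcal N(\mathcal Q_3)\setminus F_1$ and integers $A\gtrsim\rho$ and $D$ such that

$$A\le d_{\mathcal Q_1}(v)<2A,\quad D\le d_{\mathcal H_3}(v)<2D\quad(v\in Y),\qquad\sum_{G\in\mathcal Q_3}\|G\cap Y\|\gtrsim q\ell'.$$

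Let $t=\|Y\|$. By averaging and Lemma 10, some $v\in Y$ satisfies

$$q\ell'/t\lesssim d_{\mathcal Q_3}(v)\le d_{\mathcal H_3}(v)<2D\lesssim\ell'\Gamma.\tag{14}$$

It follows that $t\gtrsim\rho\ell/\Gamma$. Applying (10) to $\mathcal Q_3^v\subseteq\mathcal H_3^v$ gives $(q\ell'/t)^2\lesssim V\ell'\Gamma$, and hence $t^2\gtrsim\rho^2\ell^2/(V\Gamma)$. Multiplying the square of the first bound by the second, we get

$$t^4\gtrsim\frac{\rho^4\ell^4}{V\Gamma^3}.\tag{15}$$

*c) Growing the family:* The container $X=\{v\notin F_1:d_{\mathcal H_3}(v)\ge D\}$ includes $Y$. By (14),

$$\|X\|\le|\mathcal H_2|\,\ell'/D\lesssim t\,|\mathcal H_2|/q\lesssim t\Gamma.$$

We have $\sum_{G\in\mathcal Q_1}\|G\cap Y\|\ge tA$, and by (13) each summand is at most $2A/\rho_1$. So there is $\theta\lesssim A/\rho$, with $c\theta$ a power of two, for which

$$\mathcal Q_4=\{G\in\mathcal Q_1:\theta\le\|G\cap Y\|<2\theta\}\quad\text{satisfies}\quad|\mathcal Q_4|\gtrsim tA/\theta\gtrsim t\rho.$$

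This family lies in the list $\mathcal H_4=\{G\in\mathcal H_0:\|G\cap X\|\ge\theta\}$. By (12), $|\mathcal H_4|\lesssim\|X\|\rho\ell\Gamma/\theta$. Therefore

$$|\mathcal H_4|/|\mathcal Q_4|\lesssim\rho\ell\Gamma^2/A\lesssim\ell\Gamma^2.$$

Since $\mathcal Q_4$ is $(2,F_0)$-hard, (11) applies and gives

$$t^2\rho^2\lesssim V^3\ell\Gamma^2.\tag{16}$$

Combining (15) with the square of (16) yields

$$\rho^8\ell^2\lesssim(V\Gamma)^7=(M/\rho^2)^7.$$

As $\ell>1$, we conclude that $\rho\lesssim M^{7/22}$. Lemma 6 completes the proof. ∎

## VI. Lower bounds

### A. Proof of Theorem 4

Fix a hierarchy with at most $M^C\le n^{4C}$ nodes, and put $\lambda=8C\log_2n+6$. Choose $U\subseteq[N]$ by including each variable independently with probability $1/n$.

There are at most $n^{8C}$ downward paths in the hierarchy. A binomial variable exceeds $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. Hence, for large $n$, there is a choice of $U$ with $n/2\le|U|\le2n$ such that every downward path of cost $s$ carries at most $\lambda(1+s/n)$ variables of $U$.

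Let $\mathcal S$ consist of all pairs in $U$, and let $\mathcal A$ be a rooted connected subtree of cost $Z$ that covers $\mathcal S$. Call a node of $\mathcal A$ *high* if some downward path in $\mathcal A$ that starts there costs more than $n$.

The high nodes form a rooted subtree with at most $Z/n$ leaves. They can thus be partitioned into at most $Z/n$ downward paths, and they carry at most $2\lambda Z/n$ variables of $U$. These variables occur in at most $4\lambda Z$ pairs of $\mathcal S$.

Every other pair appears on a downward path of nodes that are not high. Charge it to the lower of two nodes on this path that carry its variables. For any node $a$ that is not high, the part of its root path that is not high costs at most $n$, so it carries at most $2\lambda$ variables of $U$. Thus $a$ is charged at most $2\lambda|X_a|$ times.

Altogether, $\binom{|U|}2\le6\lambda Z$. The distortion is therefore at least

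$$\frac{Z}{|U|}\ge\frac{|U|-1}{12\lambda}=\Omega_C\Big(\frac{M^{1/4}}{\ln M}\Big).\qquad∎$$

### B. Other algorithms

Theorem 4 concerns hierarchies only. For general algorithms there is a matching conditional bound, obtained as in [8].

Minimum $k$-Union asks for $k$ out of $M$ given sets with the smallest union. Under the hypergraph Dense-versus-Random conjecture, for each $\varepsilon>0$ it has no polynomial-time $M^{1/4-\varepsilon}$-approximation, even for sets of a constant size $r=r(\varepsilon)$ [9].

Given such an instance, guess its optimum $K^*$. Replace each element by $M$ variables of weight zero, and add to each set a private variable of weight one. The resulting structure has $B\le r+1$, and weight $k$ is attainable with budget $K=(K^*+1)M$.

Suppose an algorithm for (1) obtains half the optimal weight with budget $\rho K$. It then selects at least $k/2$ sets whose union has at most $2\rho K^*$ elements. Set their private weights to zero and repeat. After $O(\ln M)$ rounds we have an $O(\rho\ln M)$-approximation for Minimum $k$-Union.

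Under the conjecture, then, no polynomial-time algorithm improves the exponent $1/4$ of Theorems 1 and 3 on structures with few atoms per group. This holds already for the weighted objective of [4].

## References

[1] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Transactions on Information Theory*, 2010.

[2] L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis, and S. Satpathi, "Group-sparse model selection: Hardness and relaxations," arXiv:1303.3207, 2013.

[3] B. Bah, J. Kurtz, and O. Schaudt, "Discrete optimization methods for group model selection in compressed sensing," arXiv:1904.01542, 2019.

[4] S. Satpathi, L. Baldassarre, and V. Cevher, "Sparse group covers and greedy tree approximations," in *IEEE International Symposium on Information Theory*, 2015.

[5] R. Iyer and J. Bilmes, "Submodular optimization with submodular cover and submodular knapsack constraints," in *Advances in Neural Information Processing Systems*, 2013.

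[6] R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe, "On the red-blue set cover problem," in *ACM-SIAM Symposium on Discrete Algorithms*, 2000.

[7] D. Peleg, "Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems," *Journal of Discrete Algorithms*, 2007.

[8] E. Chlamtáč, Y. Makarychev, and A. Vakilian, "Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment," in *APPROX/RANDOM*, 2023.

[9] E. Chlamtáč, M. Dinitz, and Y. Makarychev, "Minimizing the union: Tight approximations for small set bipartite vertex expansion," in *ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan, "Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph," in *ACM Symposium on Theory of Computing*, 2010.

[11] E. Chlamtáč, P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan, "Approximation algorithms for Label Cover and the log-density threshold," in *ACM-SIAM Symposium on Discrete Algorithms*, 2017.

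[12] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li, "Approximation algorithms for directed Steiner problems," *Journal of Algorithms*, 1999.

[13] G. Calinescu and A. Zelikovsky, "The polymatroid Steiner problems," *Journal of Combinatorial Optimization*, 2005.

[14] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, "Efficient testing of large graphs," *Combinatorica*, 2000.
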